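\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\su}{\operatorname{sum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finding Dense Clusters via ``Low Rank $+$ Sparse'' Decomposition: A Proof from Hoeffding's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovering dense clusters planted in a random graph is a standard test for convex relaxation. Oymak and Hassibi \cite{OH} showed that two ``low rank $+$ sparse'' programs recover the clusters exactly once their sizes exceed an explicit multiple of $\sqrt n$. We give a short proof of both results, with the same weights and size thresholds and with explicit constants in the error probability. Both programs reduce to minimizing a linear function over a cube. The only result we quote is Hoeffding's inequality. One application determines the signs of the linear function. A second, along a random direction, replaces the random matrix theorems used in earlier proofs.
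\end{abstract}

\section{Introduction}
A matrix that is the sum of a low rank part and a sparse part can often be split into these parts by minimizing
\[
\|L\|_\star+\la\|S\|_1
\]
over its decompositions $L+S$ \cite{CLMW,CSPW}. A graph with dense clusters has this structure: a union of disjoint cliques has low rank, and the missing and extra edges make up the other part. Building on the work of Ames and Vavasis on planted cliques \cite{AV1,AV2}, Oymak and Hassibi \cite{OH} turned this observation into two convex programs, called ``blind'' and ``intelligent'', and proved exact recovery for each.

Their proof divides the perturbations of the planted solution into two cases. One is handled by a family of auxiliary optimization problems. The other is handled by a dual certificate, whose norm is bounded using the theorems of Vu \cite{Vu} and of Alon, Krivelevich and Vu \cite{AKV}. Sharper thresholds were later obtained in \cite{VOH1,VOH2}.

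The shortest arguments we know concern related programs. Chen, Sanghavi and Xu \cite{CSX} combine the nuclear norm with a linear objective that contains a density threshold. Chen and Xu \cite{CX} give a concise analysis for clusters of equal size and density, which Jalali, Han, Dumitriu and Fazel \cite{JHDF} extend to unequal ones. These arguments already avoid the two cases. They use the subdifferential of the nuclear norm, an entrywise bound on the projection of the noise to a tangent space, and a spectral norm bound from the random matrix literature. Their size conditions involve unspecified constants, so they do not directly give the theorems of \cite{OH}.

We prove those theorems with less machinery.
\begin{itemize}
\item \emph{No random matrix theorem is needed.} We test the noise on one random vector. This takes a paragraph, uses no moment computation, net or concentration of measure, and gives a constant small enough for the weights of \cite{OH}.
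\item \emph{There is one probabilistic estimate.} The same tail bound controls the spectral norm and each entry of the certificate. The projected noise is not broken into row, column and block averages.
\item \emph{No perturbation is decomposed.} We bound the objective below by a linear function and look at the signs of its coefficients. This gives optimality and uniqueness for both programs at once.
\end{itemize}

The certificate itself is not new. Up to scaling and a diagonal term, it is the projected noise matrix of \cite{OH}, also used in \cite{CSX,CX}. The threshold form of the objective, and the use of strict entrywise margins for uniqueness, follow \cite{CSX,CX}. The norm identity (\ref{frob}) is familiar from matrix completion \cite{CR}. Our spectral bound combines the volume comparison behind net arguments \cite{Ver} with the stationarity of the Rayleigh quotient at an eigenvector. Estimating a norm with a random vector goes back at least to Dixon \cite{Dixon}.

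\section{Basic Definitions and Notations}
The nodes are $[n]=\{1,\dots,n\}$. The clusters $\Cl_1,\dots,\Cl_t$, $t\geq1$, are disjoint nonempty sets of nodes with sizes $k_1,\dots,k_t$. A node in no cluster is an \emph{outlier}. Put $\Rr_i=\Cl_i\times\Cl_i$ and $\Rr=\bigcup_i\Rr_i$.

\begin{define}[Probabilistic Cluster Model]
\label{model}
Two distinct nodes are joined with probability $p_i$ if both lie in $\Cl_i$, and with probability $q$ if they share no cluster. Different pairs are independent.
\end{define}

Let $A$ be the adjacency matrix, with $A_{uu}=1$ as in \cite{OH}, and let $\Aa$ be its support. The \emph{noise} $N=A-\E A$ is symmetric with zero diagonal. We write $p_{min}=\min_i p_i$ and $k_{min}=\min_i k_i$.

The $n\times n$ all ones matrix is $J$, and $J_\beta$ is the indicator matrix of $\beta\subseteq[n]\times[n]$. We set $\ip XY=\sum_{u,v}X_{uv}Y_{uv}$ and $\su(X)=\ip JX$. The spectral, nuclear, Frobenius and entrywise $\ell_1$ norms are $\|X\|$, $\|X\|_\star$, $\|X\|_F$ and $\|X\|_1$. The Euclidean length of a vector is $|x|$. Expanding $Y$ in its singular value decomposition shows that $\ip XY\leq\|X\|\,\|Y\|_\star$.

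\section{The Convex Programs}
Both programs of \cite{OH} are meant to return
\[
L^0=J_\Rr ,
\]
whose nonzero columns are the indicator vectors of the clusters. This matrix is positive semidefinite, so its nuclear norm equals its trace.

\subsection{Blind Approach}
The first program uses only the graph:
\begin{equation}
\label{blind}
\begin{aligned}
&\min_{L,S}\ \|L\|_\star+\la\|S\|_1\\
&\text{subject to}\quad 0\leq L_{uv}\leq1\ \text{ for all }u,v,\qquad L+S=A .
\end{aligned}
\end{equation}
Its intended solution is $(L^0,A-L^0)$.

\subsection{Intelligent Approach}
The second program is also given the number $|\Rr|$:
\begin{equation}
\label{intel}
\begin{aligned}
&\min_{L,S}\ \|L\|_\star+\la\|S\|_1\\
&\text{subject to}\quad 0\leq S_{uv}\leq L_{uv}\leq1\ \text{ for all }u,v,\\
&\hphantom{\text{subject to}}\quad \ip{J-A}{L-S}=0,\qquad \su(L)\geq|\Rr| .
\end{aligned}
\end{equation}
Its intended solution is $(L^0,J_{\Aa^c\cap\Rr})$. Both intended solutions are feasible.

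Section \ref{results} states the results and Section \ref{concl} discusses their scope. The proofs are in Sections \ref{pf1}, \ref{pf2} and \ref{pf3}.

\section{Main Results}
\label{results}
The following are the results of \cite{OH}, under the same hypotheses. The constants $2$ and $1/32$ in the probability bounds are left unspecified there.

\begin{thm}[Intelligent Approach]
\label{main}
In the model of Definition \ref{model}, suppose that $\delta=p_{min}-q>0$ and $k_i\geq\frac{4\sqrt n}{p_i-q}$ for every $i$. Let $\la=\frac1{2\sqrt n}$. Then $(L^0,J_{\Aa^c\cap\Rr})$ is the unique minimizer of (\ref{intel}) with probability at least
\[
1-2n^2\exp(-\delta^2k_{min}/32).
\]
\end{thm}

Keeping each edge independently with probability $r>0$ gives the same model with parameters $rp_i$ and $rq$. The next statement is therefore a special case.

\begin{cor}[Partially Observed Graphs]
Suppose each edge is observed independently with probability $r>0$. If $p_{min}>q$ and $k_i\geq\frac{4\sqrt n}{r(p_i-q)}$ for every $i$, then the conclusion of Theorem \ref{main} holds for the observed graph, with $r\delta$ in place of $\delta$.
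\end{cor}

\begin{thm}[Blind Approach]
\label{mainb}
Suppose that $\gamma=\min\{2p_{min}-1,1-2q\}>0$ and $k_i\geq\frac{8\sqrt n}{2p_i-1}$ for every $i$. Let $\la=\frac1{4\sqrt n}$. Then $(L^0,A-L^0)$ is the unique minimizer of (\ref{blind}) with probability at least
\[
1-2n^2\exp(-\gamma^2k_{min}/32).
\]
\end{thm}

The converse for the blind program is not needed for recovery. We include it because it follows from the same tail bound.

\begin{thm}
\label{conv}
Fix $q$ and $C>0$, and let $p_{min}>q$ and $\la=C/\sqrt n$. Suppose either that $p_{min}\leq\frac12$, or that $q>\frac12$ and $\Rr\neq[n]\times[n]$. Then the probability that $(L^0,A-L^0)$ minimizes (\ref{blind}) tends to $0$ as $n\to\infty$.
\end{thm}

\section{Future Extensions and Conclusion}
\label{concl}
\subsection{Future Extensions}
Independence is used only in Lemma \ref{tail}. Theorems \ref{main} and \ref{mainb} thus hold for any random graph with the same edge probabilities that satisfies that lemma. They also survive an adversary who adds edges inside $\Rr$ and deletes edges outside it, because such changes preserve the signs in Lemma \ref{opt} for the same $Z$. Robustness of this kind was observed in \cite{CSX}.

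\subsection{Final Comments}
One scalar inequality accounts for all the main results of \cite{OH}. Since that inequality ignores variances, our proof does not give the later improvements for sparse graphs in \cite{CSX,CX}, or the sharper thresholds of \cite{VOH1,VOH2}. It would be interesting to reach these by an equally elementary argument.

\section{Proof of Theorem \ref{main}}
\label{pf1}
For $\rho>0$ and $\theta\in\R$, consider the function
\[
F(L)=\rho\|L\|_\star+\ip{\theta J-A}{L}
\]
on the cube $[0,1]^{n\times n}$. We first show that $L^0$ is its unique minimizer, and then express the objective of (\ref{intel}) through $F$.

\subsection{Optimality condition for $L^0$}
\begin{lem}
\label{opt}
Suppose that $\|Z\|\leq\rho$, that $ZL^0=\rho L^0$, and that the entries of $M=Z+\theta J-A$ are negative on $\Rr$ and positive on $\Rr^c$. Then $L^0$ is the unique minimizer of $F$ on the cube.
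\end{lem}
\begin{proof}
For $L\neq L^0$ in the cube,
\[
F(L)\geq\ip ML>\ip M{L^0}=F(L^0).
\]
The first step uses $\|Z\|\leq\rho$, the second uses the signs of $M$, and the third uses $\ip Z{L^0}=\rho\operatorname{trace}(L^0)=\rho\|L^0\|_\star$.
\end{proof}

\subsection{Bounding the noise}
Hoeffding's inequality \cite[Theorem 2]{Hoef} states the following. If independent mean zero variables $Y_j$ take values in intervals of lengths $\ell_j$, and $\sum_j\ell_j^2\leq V$, then $\Prob(\sum_jY_j\geq s)\leq\exp(-2s^2/V)$ for $s>0$.

\begin{lem}
\label{tail}
Let $s,b>0$ and let $X$ be a fixed matrix with $\|X\|_F^2\leq b$. Then
\[
\Prob(\ip NX\geq s)\leq\exp(-s^2/b).
\]
\end{lem}
\begin{proof}
Apply Hoeffding's inequality to $\ip NX=\sum_{u<v}(X_{uv}+X_{vu})N_{uv}$. Each $N_{uv}$ lies in an interval of length one, and $\sum_{u<v}(X_{uv}+X_{vu})^2\leq2b$.
\end{proof}

\begin{lem}
\label{norm}
$\Prob(\|N\|\geq\frac74\sqrt n)\leq2e^{-n/3}$.
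\end{lem}
\begin{proof}
Choose $y$ uniformly from the ball of radius $4$ about the origin of $\R^n$, independently of $N$, and put $x=y/|y|$.

Condition on $N$, and let $w$ be a unit eigenvector whose eigenvalue has modulus $\|N\|$. With probability $4^{-n}$, the point $y$ falls in the unit ball about $3w$. Suppose it does, and write $x=aw+z$ with $z\perp w$. The line spanned by $x$ contains $y$ and is at distance $3\sqrt{1-a^2}=3|z|$ from $3w$, so $|z|\leq\frac13$. Since $z^TNw=0$,
\[
|x^TNx|\geq(a^2-|z|^2)\|N\|=(1-2|z|^2)\|N\|\geq\tfrac79\|N\| .
\]
As $\frac79\cdot\frac74>\frac43$, it follows that
\[
4^{-n}\,\Prob\big(\|N\|\geq\tfrac74\sqrt n\big)\leq\Prob\big(|x^TNx|\geq\tfrac43\sqrt n\big)\leq2e^{-16n/9}.
\]
The last inequality is Lemma \ref{tail} for $X=\pm xx^T$, conditionally on $x$. Finally, $\frac{16}9-\ln4>\frac13$.
\end{proof}

\noindent{\bf Remark:} It matters that the loss above is quadratic in $|z|$. The textbook estimate \cite{Ver} uses an $\eta$-net of size $(1+2/\eta)^n$ and loses a factor $1-2\eta$. With Lemma \ref{tail} it gives about $2.14\sqrt n$ at best, while the weights of \cite{OH} call for a bound below $2\sqrt n$.

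\subsection{Showing existence of the dual certificate}
\begin{thm}
\label{core}
Suppose that $\rho\geq\frac74\sqrt n+1$, $\eps>0$, and
\begin{equation}
\label{gap}
q+\eps\ \leq\ \theta\ \leq\ p_i-\frac{\rho}{k_i}-\eps\qquad\text{for every }i .
\end{equation}
Then $L^0$ is the unique minimizer of $F$ on the cube with probability at least
\[
1-n^2\exp(-\eps^2k_{min}/2)-2e^{-n/3}.
\]
\end{thm}
\begin{proof}
Let $P=\sum_iJ_{\Rr_i}/k_i$ be the orthogonal projection onto the range of $L^0$, and let $Q=I-P$. Let $D$ be the diagonal matrix with ones at the outliers and zeros elsewhere, so that $QDQ=D$. We apply Lemma \ref{opt} to
\[
Z=\rho P+Q(N+D)Q .
\]
Clearly $ZL^0=\rho L^0$. The two terms of $Z$ act on orthogonal subspaces, so $\|Z\|\leq\max\{\rho,\|N\|+1\}$. By Lemma \ref{norm}, $\|Z\|\leq\rho$ except with probability at most $2e^{-n/3}$.

It remains to check the signs of
\[
M=(\rho P+D+\theta J-\E A)-(N-QNQ).
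\]
The first bracket is deterministic and, by (\ref{gap}), has the required signs with margin $\eps$. Indeed, its entries on $\Rr_i$ are at most $\rho/k_i+\theta-p_i\leq-\eps$. Its entries on $\Rr^c$ equal $\theta-q\geq\eps$ off the diagonal and $\theta\geq\eps$ on it.

The $(u,v)$ entry of the second bracket is $\ip NX$, where $X=e_ue_v^T-Qe_ue_v^TQ$ and $e_u,e_v$ are coordinate vectors. Since $|Qe_u|^2=Q_{uu}=1-P_{uu}$,
\begin{equation}
\label{frob}
\|X\|_F^2=1-Q_{uu}Q_{vv}\leq P_{uu}+P_{vv}\leq\frac2{k_{min}} .
\end{equation}
By Lemma \ref{tail}, applied to $X$ or to $-X$, the entry $M_{uv}$ fails to have its required strict sign with probability at most $\exp(-\eps^2k_{min}/2)$. A union bound over the $n^2$ entries completes the proof.
\end{proof}

\subsection{Final step}
\begin{proof}[Proof of Theorem \ref{main}]
Take $\rho=1/\la=2\sqrt n$, $\eps=\delta/4$ and $\theta=q+\eps<1$. From $n\geq k_1\geq4\sqrt n$ we get $\sqrt n\geq4$, so $\rho\geq\frac74\sqrt n+1$. Condition (\ref{gap}) holds because
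\[
p_i-q-\rho/k_i\geq(p_i-q)/2\geq2\eps .
\]
By Theorem \ref{core}, $L^0$ is the unique minimizer of $F$ except with probability at most
\begin{equation}
\label{fail}
n^2e^{-\delta^2k_{min}/32}+2e^{-n/3}\leq2n^2e^{-\delta^2k_{min}/32}.
\end{equation}

Assume that it is. A feasible pair for (\ref{intel}) has $\|S\|_1=\ip{J-A}L+\ip AS$, and hence
\[
\rho\,\big(\|L\|_\star+\la\|S\|_1\big)=F(L)+(1-\theta)\su(L)+\ip AS .
\]
The pair $(L^0,J_{\Aa^c\cap\Rr})$ minimizes each of the three terms over the feasible set. So it is optimal, and every optimal pair has $L=L^0$ and $S=0$ on $\Aa$. The constraints $S_{uv}\leq L_{uv}$ and $\ip{J-A}{L-S}=0$ force $S=L$ on $\Aa^c$. Thus $S=J_{\Aa^c\cap\Rr}$.
\end{proof}

\section{Proof of Theorem \ref{mainb}}
\label{pf2}
\begin{proof}
For $L$ in the cube, $\|A-L\|_1=\su(A)+\ip{J-2A}L$. Therefore, with $\rho=\frac1{2\la}$ and $\theta=\frac12$, the objective of (\ref{blind}) equals
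\begin{equation}
\label{blindF}
2\la F(L)+\la\su(A).
\end{equation}
Here $\rho=2\sqrt n\geq\frac74\sqrt n+1$, since $n\geq k_1\geq8\sqrt n$. Condition (\ref{gap}) holds with $\eps=\gamma/4$, because $\frac12-q\geq\gamma/2$ and
\[
p_i-\tfrac12-\rho/k_i\geq(2p_i-1)/4\geq\gamma/4 .
\]
Apply Theorem \ref{core}, and bound the failure probability as in (\ref{fail}) with $\gamma$ in place of $\delta$.
\end{proof}

\section{Proof of Theorem \ref{conv}}
\label{pf3}
\begin{proof}
Take $\theta=\frac12$ and $\rho=\frac{\sqrt n}{2C}$, and let $n$ be large. By (\ref{blindF}), it suffices to find a point of the cube where $F$ is smaller than at $L^0$. As in \cite{OH}, we either remove a cluster or merge all the nodes.

If $p_i\leq\frac12$, let $X=J_{\Rr_i}$. Then
\[
F(L^0-X)-F(L^0)=-\rho k_i+\ip{A-\tfrac12J}X\leq-(\rho-\tfrac12)k_i+\ip NX .
\]
Since $\|X\|_F=k_i$, Lemma \ref{tail} shows that this is negative except with probability at most $\exp(-(\rho-\frac12)^2)$, which tends to $0$.

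If $q>\frac12$ and $\Rr\neq[n]\times[n]$, let $X=J-L^0$ and $m=|\Rr^c|=\|X\|_F^2$. Every row of $X$ is nonzero, so $m\geq n$. The difference $\|J\|_\star-\|L^0\|_\star$ is the number of outliers, which is at most $m/n$. Hence
\[
F(J)-F(L^0)\leq-\big(q-\tfrac12-\tfrac\rho n\big)m-\ip NX .
\]
By Lemma \ref{tail}, this is negative except with probability at most $\exp(-(q-\frac12-\frac\rho n)^2n)$, which also tends to $0$.
\end{proof}

\end{document}
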